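# Sharp complexity bounds for optimizing Bayesian experimental designs under rough additive noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how much regularity of the noise density is needed to maximize the expected information gain at the Monte Carlo rate. Goda, Hironaka, Kitade and Foster analyzed their unbiased multilevel Monte Carlo (MLMC) gradient estimator assuming a bounded derivative of the log-likelihood. We consider additive noise with independent components and a known positive density, forward models with bounded design gradients, and importance weights with a moment of order above two. Instead of differentiability, we assume that the log-density of each noise component has uniformly bounded $p$-variation on unit intervals. For $p<2$ we construct an unbiased gradient estimator with finite variance and finite expected cost. This covers Hölder exponents above $1/2$, and also jumps if the noiseless outputs have no atoms. For $p\ge2$ we prove that no such estimator exists for the whole class. When the expected information gain is strongly concave with a Lipschitz gradient, the worst-case cost of finding the optimal design to accuracy $\varepsilon$ has order $\varepsilon^{-2}$ for $p<2$, $\varepsilon^{-2}(\log\varepsilon^{-1})^2$ for $p=2$, and $\varepsilon^{-4+4/p}$ for $p>2$. The lower bounds apply to all randomized algorithms that treat the forward model as a black box.

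## 1. Introduction

In this paper we ask how smooth a likelihood has to be for Bayesian experimental designs to be optimized efficiently by stochastic gradients. Let $\theta$ be an unobservable random vector with a positive prior density $\pi_0$ on $\Theta$, and let the design $\xi$ range over an open convex set $\mathcal X\subset\mathbb R^d$. We observe
$$Y=g_\xi(\theta)+\epsilon\in\mathbb R^t,\tag{1.1}$$
where the noise $\epsilon$ is independent of $\theta$ and has density $\varphi$. The likelihood is $\rho(y\mid\theta,\xi)=\varphi(y-g_\xi(\theta))$, and its prior mean is the marginal likelihood $\rho(y\mid\xi)$. We seek a maximizer $\xi^*$ of the *expected information gain* [17]
$$U(\xi)=\mathbb E\left[\log\frac{\rho(Y\mid\theta,\xi)}{\rho(Y\mid\xi)}\right].$$

The gradient $\nabla_\xi U$ is a nested expectation. Goda, Hironaka, Kitade and Foster [10] removed the bias of its standard estimator by combining antithetic MLMC [8, 9] with the randomization of Rhee and Glynn [21]. Their Theorem 3.1, which also allows non-additive noise, gives finite variance and finite expected cost under two hypotheses. For the model (1.1), the first is
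$$\sup_{\theta,\theta',\epsilon}\left\|\nabla_\xi\log\varphi\big(\epsilon+g_\xi(\theta)-g_\xi(\theta')\big)\right\|_\infty<\infty,\tag{1.2}$$
which holds when $\nabla\log\varphi$ and $\nabla_\xi g_\xi$ are bounded. The second is that the importance weights have a moment of order $u>2$. For strongly concave $U$, stochastic gradient ascent then reaches root-mean-square accuracy $\varepsilon$ at cost $O(\varepsilon^{-2})$.

We show how far the smoothness of the noise in (1.2) can be relaxed. We keep the moment condition and the bound on $\nabla_\xi g_\xi$, and take the noise components to be independent with known positive densities. Of their logarithms we assume only bounded $p$-variation on unit intervals. This allows jumps, as well as nowhere differentiable functions of Hölder exponent $1/p$. For $0<h\le1$ put
$$\Sigma_p(h)=\begin{cases}1,&1\le p<2,\\ 1+\log h^{-1},&p=2,\\ h^{-1+2/p},&p>2.\end{cases}$$
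Under these assumptions we prove three things.

1. For $p<2$, the gradient exists and has an unbiased estimator with finite variance and finite expected cost (Theorem 3.1). If a noise density has jumps, the corresponding component of $g_\xi(\theta)$ must have no atoms.
2. If $U$ is strongly concave with a Lipschitz gradient, then $\xi^*$ can be found at cost $O(\varepsilon^{-2}\Sigma_p(\varepsilon)^2)$ (Corollary 3.3).
3. For every $p$ there is a noise density for which no algorithm improves on this order in the worst case. For $p\ge2$, any gradient estimator that is unbiased throughout the class has infinite variance or infinite expected cost on some model, although $U$ is strongly concave with a Lipschitz gradient (Theorem 4.1).

On the Hölder scale, therefore, anything more than half a derivative suffices, and half a derivative does not.

Other gradient methods for Bayesian design [2, 3, 6, 13, 20] differentiate the likelihood or a learned surrogate. The unbiased posterior estimators of [5] offer another way to handle the inner expectation, but here they would also need a score to integrate. For non-nested expectations, discontinuities can be treated by measure-valued derivatives [18, 19] or by boundary corrections [15, 16]. Our gradient formula extends the measure-valued derivative to densities whose derivative is not a measure. We know of no earlier upper or lower bounds for the design problem in terms of the roughness of the noise.

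Several of our tools are classical. The exponent $2$ is that of Young's integral [22]. Expansions of functions of finite $p$-variation into step functions are used in harmonic analysis [4, 11], and the use of two level indices follows [12]. The lower bound combines Riesz products [23] with a reduction to coin tossing of the kind used in [1].

Section 2 represents the increments and the gradient of $U$ without differentiating $\varphi$. Section 3 turns these representations into estimators and an optimization algorithm. Section 4 presents the hard examples and the lower bounds, and Section 5 concludes. The main theorems are proved in two appendices.

## 2. Gradient of expected information gains under rough noise

### 2.1. Assumptions and examples

For $p\ge1$, the $p$-variation of a function $F$ on an interval $J$ is
$$[F]_{p,J}=\sup_{x_0<\dots<x_n\text{ in }J}\Big(\sum_{m=1}^n|F(x_m)-F(x_{m-1})|^p\Big)^{1/p}.$$
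Let $q$ be a positive importance density on $\Theta$. As in [10], it may depend on $\xi$, $\theta$ and $\epsilon$. For $\theta'\sim q$ define the weight
$$W=\frac{\rho(Y\mid\theta',\xi)\,\pi_0(\theta')}{\rho(Y\mid\xi)\,q(\theta')}.$$
Throughout Sections 2 and 3 we assume the following.

* **(A1)** $\varphi(x)=\prod_{i=1}^t\varphi_i(x_i)$, where $\varphi_i>0$ and $[\log\varphi_i]_{p,J}\le K$ for every closed interval $J$ of length one.
* **(A2)** Each component $g_{\xi,i}(\theta)$ is differentiable in $\xi$, with $\|\nabla_\xi g_{\xi,i}(\theta)\|_2\le B$.
* **(A3)** There is $u>2$ such that $\mathbb E[W^u]\le Q$ and $U(\xi)<\infty$ for all $\xi$.

For the existence of the gradient at a given $\xi$ we also use:

* **(A4)** For each $i$, either $\varphi_i$ is continuous or the law of $g_{\xi,i}(\theta)$ has no atoms.

No regularity of $g$ in $\theta$ is assumed beyond measurability. If $g$ is bounded and $q=\pi_0$, then (A1) makes $W$ bounded, so (A3) is automatic.

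We assign unit cost to evaluating $g$ or $\nabla_\xi g$, to evaluating or sampling $\pi_0$, $q$ or $\varphi$, and to looking up a quantity that depends on $\varphi$ alone. The letter $C$ denotes constants depending only on $d$, $t$, the constants in the assumptions, and the parameter $\tau$ introduced below.

**Example 2.1 (Jumps).** The staircase density $\varphi_i(x)=2^{-2-\lfloor|x|\rfloor}$, of a type used for privacy-preserving noise [7], satisfies (A1) with $p=1$. Its derivative vanishes almost everywhere. The estimator of [10] is then zero almost surely, whatever the true gradient is.

**Example 2.2 (Cusps).** The density $\varphi_i(x)\propto\exp(-|x|^a)$ with $0<a\le1$ satisfies (A1) with $p=1$. Its score is unbounded for $a<1$, and its Fisher information is infinite for $a\le1/2$.

**Example 2.3 (Rough densities).** If $\log\varphi_i$ is Hölder continuous with exponent $\alpha\in(0,1]$, uniformly on unit intervals, then (A1) holds with $p=1/\alpha$.

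The regularity in (A1) passes to marginal likelihoods.

**Lemma 2.4.** *Let $\bar\rho$ be a mixture of translates of $\varphi$. Then $\bar\rho(y')\le C\bar\rho(y)$ whenever $\|y-y'\|_\infty\le3$. On any axis-parallel segment of length at most $3$ containing $y$, both $\bar\rho/\bar\rho(y)$ and $\log\bar\rho$ have $p$-variation at most $C$.*

*Proof.* For one translate, the ratio bound holds with $C=e^{3tK}$. Its $p$-variation along the segment is at most $3Ke^{3K}$ times its value at $y$. Both bounds survive averaging, the second by Minkowski's inequality. Finally, the logarithm is Lipschitz on $[C^{-1},C]$. ∎

### 2.2. Expansion of the noise density into step functions

Fix $i$ and a *cell* $J=[m,m+1)$ with $m\in\mathbb Z$. Let $\phi=\varphi_i/\int_J\varphi_i$ be the density of $\epsilon_i$ conditioned on $J$. By (A1), $e^{-K}\le\phi\le e^K$ and $[\phi]_{p,J}\le Ke^K$. In particular $\varphi_i\le e^K$.

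The function $v(x)=[\phi]_{p,[m,x]}^p/(1+[\phi]_{p,J}^p)$ is nondecreasing, takes values in $[0,1)$, and satisfies
$$|\phi(x')-\phi(x)|^p\le C\,(v(x')-v(x))\qquad(x\le x').\tag{2.1}$$
Any $v$ with these three properties will do. In Example 2.3 one can take $v(x)=x-m$.

For $k\ge0$, the sets
$$I_{k,j}=v^{-1}\big([j2^{-k},(j+1)2^{-k})\big),\qquad 0\le j<2^k,$$
form nested partitions of $J$ into intervals, some possibly empty or degenerate. Let $\phi_k$ be the step function that equals, on each nonempty $I_{k,j}$, the value of $\phi$ at its midpoint. Put $\phi_{-1}=0$.

Let $a_{k,j}\le b_{k,j}$ be the endpoints of $I_{k,j}$, and let $c_{k,j}$ be the value of $\phi_k-\phi_{k-1}$ on it. For an empty interval put $a_{k,j}=b_{k,j}=m$ and $c_{k,j}=0$. By (2.1),
$$\phi_n=\sum_{k=0}^n\sum_jc_{k,j}\mathbf 1_{I_{k,j}},\qquad\sup_J|\phi-\phi_n|\le C2^{-n/p},\qquad|c_{k,j}|\le C2^{-k/p}.\tag{2.2}$$
Inside a sum over $i$, all these symbols will refer to $\varphi_i$ and to the cell containing $\epsilon_i$.

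### 2.3. Increments and gradient

Take $\xi,\xi'\in\mathcal X$ with $h=\|\xi'-\xi\|_2\le h_0:=\min(1,1/B)$. Put $z=g_{\xi'}(\theta)-g_\xi(\theta)$, so that $\|z\|_\infty\le Bh\le1$. Let $r$ and $s$ be uniform on $(0,1)$, independent of each other and of $(\theta,\epsilon)$. With $Y=g_\xi(\theta)+\epsilon$, define
$$\rho_s(y)=(1-s)\rho(y\mid\xi)+s\rho(y\mid\xi'),$$
$$Y^i(x)=\big(Y_1+z_1,\dots,Y_{i-1}+z_{i-1},\ g_{\xi,i}(\theta)+x,\ Y_{i+1},\dots,Y_t\big),$$
$$F_i(x,x')=\log\frac{\rho_s(Y^i(x'))}{\rho_s(Y^i(x))}.$$

**Proposition 2.5.** *Under (A1)–(A3), for every $n\ge0$,*
$$\begin{aligned}U(\xi')-U(\xi)=-\sum_{i=1}^t\mathbb E\Big[&z_i\sum_{k=0}^n\sum_jc_{k,j}F_i(a_{k,j}+rz_i,\,b_{k,j}+rz_i)\\&+\int_J(\phi-\phi_n)(x)\,F_i(x,x+z_i)\,\mathrm dx\Big].\end{aligned}\tag{2.3}$$
*If $p<2$ and (A4) holds at $\xi$, then $U$ is differentiable at $\xi$ and*
$$\nabla_\xi U(\xi)=-\sum_{i=1}^t\sum_{k=0}^\infty\mathbb E\Big[\nabla_\xi g_{\xi,i}(\theta)\sum_jc_{k,j}F_i(a_{k,j},b_{k,j})\Big],\tag{2.4}$$
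*where $F_i$ is taken with $\xi'=\xi$.*

*Proof.* All logarithms of ratios below are bounded, by Lemma 2.4 and $\|z\|_\infty\le1$. The terms $\log\varphi(\epsilon)$ cancel in the difference, so
$$U(\xi')-U(\xi)=-\mathbb E\log\frac{\rho_1(Y+z)}{\rho_0(Y)}.$$
Replacing both $\rho_1$ and $\rho_0$ by $\rho_s$ changes the expectation by
$$\int\!\!\int_0^1\Big(\rho_1\log\frac{\rho_s}{\rho_1}-\rho_0\log\frac{\rho_s}{\rho_0}\Big)\mathrm ds\,\mathrm dy=\int(\rho_0-\rho_1)\,\mathrm dy=0.$$
Here we used $(\rho_1-\rho_0)\int_0^1\log\rho_s\,\mathrm ds=[x\log x-x]_{\rho_0}^{\rho_1}$. Moving one coordinate at a time now gives
$$U(\xi')-U(\xi)=-\sum_i\mathbb E[F_i(\epsilon_i,\epsilon_i+z_i)].$$

The function $F_i$ does not depend on $\epsilon_i$. Conditioning on the cell of $\epsilon_i$ and on all other variables therefore turns the $i$th integrand into $\int_J\phi(x)F_i(x,x+z_i)\,\mathrm dx$. Formula (2.3) follows from (2.2) and the identity
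$$\int_a^bF_i(x,x+z_i)\,\mathrm dx=z_i\int_0^1F_i(a+rz_i,\,b+rz_i)\,\mathrm dr.$$

Now let $p<2$. For each $k$ the intervals $I_{k,j}$ are disjoint. Hölder's inequality and Lemma 2.4 bound the sum over $j$ in (2.3) by
$$C2^{-k/p}\,2^{(1-1/p)k}=C2^{(1-2/p)k},$$
which is summable in $k$. Letting $n\to\infty$ gives $U(\xi')-U(\xi)=-\sum_i\mathbb E[z_iH_i(\xi')]$, where $H_i(\xi')$ is the full double series and $|H_i|\le C$.

A function of finite $p$-variation has at most countably many discontinuities. So by (A4), for every $y$, the bounded function $\varphi$ is continuous at $y-g_\xi(\theta')$ for almost every $\theta'$. Dominated convergence gives $\rho_s(y')\to\rho(y\mid\xi)$ as $(y',\xi')\to(y,\xi)$. Hence $H_i(\xi')\to H_i(\xi)$ pointwise.

Finally, $|z_i|\le Bh$ and $z_i=\nabla_\xi g_{\xi,i}(\theta)\cdot(\xi'-\xi)+o(h)$ for each $\theta$. A last application of dominated convergence proves differentiability and (2.4). ∎

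The threshold $p=2$ appears because the regularity of $\varphi$ is used twice, once in $c_{k,j}$ and once in the increment $F_i$.

## 3. Monte Carlo gradient estimation

### 3.1. Unbiased multilevel Monte Carlo

The only intractable quantity in Proposition 2.5 is $F_i$. Put $\rho_s(y\mid\theta')=(1-s)\rho(y\mid\theta',\xi)+s\rho(y\mid\theta',\xi')$. Given independent samples $\theta'^{(1)},\dots,\theta'^{(M)}$ from $q$, let
$$\varrho_M(y)=\frac1M\sum_{m=1}^M\frac{\rho_s(y\mid\theta'^{(m)})\,\pi_0(\theta'^{(m)})}{q(\theta'^{(m)})},\qquad F_{i,M}(x,x')=\log\frac{\varrho_M(Y^i(x'))}{\varrho_M(Y^i(x))}.$$
Following the antithetic construction in [9, 10], set $\Delta F_{i,0}=F_{i,1}$ and
$$\Delta F_{i,\ell}=F_{i,2^\ell}-\tfrac12\big(F^{(a)}_{i,2^{\ell-1}}+F^{(b)}_{i,2^{\ell-1}}\big)\qquad(\ell\ge1),$$
where $(a)$ and $(b)$ refer to the two halves of the $2^\ell$ samples.

To estimate the gradient, take $\xi'=\xi$, draw $j$ uniformly from $\{0,\dots,2^k-1\}$, and define the correction variable
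$$\Delta\psi_{k,\ell}=-2^k\sum_{i=1}^tc_{k,j}\,\Delta F_{i,\ell}(a_{k,j},b_{k,j})\,\nabla_\xi g_{\xi,i}(\theta).$$
The index $k$ resolves the noise density, and $\ell$ resolves the inner expectation. The cost is $O(2^\ell)$ for every $k$. From now on we write
$$\bar p=\max(p,2),\qquad\gamma=1-\frac1p-\frac1{\bar p},\qquad\beta=\min(u-1,2),$$
and fix $\tau\in(1,\beta)$. Note that $\gamma<0$ exactly when $p<2$.

**Theorem 3.1.** *Assume (A1)–(A3) with $p<2$, and (A4) at $\xi$.*

1. *We have $\mathbb E\|\Delta\psi_{k,\ell}\|_2^2\le C\,2^{2\gamma k-\beta\ell}$ for all $k,\ell\ge0$.*
2. *Draw $(k,\ell)$ with probability $w_{k,\ell}\propto2^{\gamma k-\tau\ell}$. Then $\Delta\psi_{k,\ell}/w_{k,\ell}$ has mean $\nabla_\xi U(\xi)$, and its expected squared norm and expected cost are at most $C$.*

The proof is given in Appendix A.

### 3.2. Difference quotients

For $p\ge2$ the series (2.4) is no longer controlled, so we use (2.3). For $0<h\le h_0$ let $n=\lceil\log_2h^{-1}\rceil$. Draw $j$ as above, and draw $x_i$ uniformly from the cell of $\epsilon_i$. Define
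$$D_{k,\ell}=-\frac{2^k}h\sum_iz_i\,c_{k,j}\,\Delta F_{i,\ell}(a_{k,j}+rz_i,\,b_{k,j}+rz_i)\qquad(0\le k\le n),$$
$$D_{n+1,\ell}=-\frac1h\sum_i(\phi-\phi_n)(x_i)\,\Delta F_{i,\ell}(x_i,x_i+z_i).$$

**Theorem 3.2.** *Assume (A1)–(A3) with any $p\ge1$. Draw $(k,\ell)$ with probability $w_{k,\ell}\propto2^{\gamma k-\tau\ell}$, where $0\le k\le n+1$ and $\ell\ge0$. Then $D_{k,\ell}/w_{k,\ell}$ has mean $(U(\xi')-U(\xi))/h$, second moment at most $C\,\Sigma_p(h)^2$, and expected cost at most $C$.*

This is also proved in Appendix A.

### 3.3. Stochastic optimization

We add a standard assumption of stochastic approximation.

* **(A5)** $U$ is $\mu$-strongly concave on $\mathcal X$ with an $L$-Lipschitz gradient, and its maximizer $\xi^*$ lies in a known compact convex set $\mathcal X_0\subset\mathcal X$.

**Algorithm 1.** Choose $\xi_0\in\mathcal X_0$, a number of steps $N$, and $h\le h_0$ smaller than the distance from $\mathcal X_0$ to the complement of $\mathcal X$. For $m=0,\dots,N-1$:

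1. Form a vector $G_m$ by applying the estimator of Theorem 3.2 at $\xi_m$, with step $h$ in each of the $d$ coordinate directions.
2. Let $\xi_{m+1}$ be the projection of $\xi_m+2G_m/(\mu(m+2))$ onto $\mathcal X_0$.

This is a scheme of Kiefer–Wolfowitz type [14]. If $p<2$ and (A4) holds everywhere, Step 1 may use the unbiased gradient of Theorem 3.1 instead.

**Corollary 3.3.** *Assume (A1)–(A3) and (A5). As $\varepsilon\to0$, Algorithm 1 with suitable $h$ and $N$ approximates $\xi^*$ with root-mean-square error $\varepsilon$ at expected cost $O(\varepsilon^{-2}\Sigma_p(\varepsilon)^2)$. The same cost suffices for $\nabla_\xi U$ at any point of $\mathcal X_0$.*

*Proof.* Given $\xi_m$, the vector $G_m$ has bias at most $\sqrt d\,Lh$ and second moment at most $V=C\Sigma_p(h)^2$. Let $E_m=\mathbb E\|\xi_m-\xi^*\|_2^2$. Strong concavity and Young's inequality give
$$2\,\mathbb E[G_m\cdot(\xi_m-\xi^*)]\le-\mu E_m+dL^2h^2/\mu.$$
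Since the projection is nonexpansive,
$$E_{m+1}\le\frac m{m+2}E_m+\frac{2dL^2h^2}{\mu^2(m+2)}+\frac{4V}{\mu^2(m+2)^2}.$$
Multiplying by $(m+1)(m+2)$ and summing yields $\mu^2E_N\le dL^2h^2+4V/N$. Take $h$ a small multiple of $\varepsilon$ and $N$ a large multiple of $V\varepsilon^{-2}$. For the gradient, average $N$ independent copies of the vector in Step 1. ∎

## 4. Lower bounds

In this section an *algorithm* is any randomized procedure that knows $\varphi$ and $\pi_0$, and learns about $g$ by evaluating $(g_\xi(\theta),\nabla_\xi g_\xi(\theta))$ at adaptively chosen points $(\xi,\theta)$. Its *cost* is the number of these evaluations. All other computation is free, including reuse of earlier evaluations.

**Theorem 4.1.** *Let $p\ge1$, $u>2$, $d=1$ and $t=2$, and let $q=\pi_0$ be uniform on $(0,1)^3$. There exist a continuous density $\varphi$ satisfying (A1), intervals $\mathcal X_0\subset\mathcal X$ containing $0$, and constants $B,Q,\mu,L,c>0$ for which the following holds. Let $\mathcal G$ be the class of forward models $g$ satisfying (A2), (A3) and (A5).*

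1. *For all sufficiently small $\varepsilon$, an algorithm that approximates $\xi^*$ with root-mean-square error at most $\varepsilon$ for every $g\in\mathcal G$ has expected cost at least $c\,\varepsilon^{-2}\Sigma_p(\varepsilon)^2$ for some $g\in\mathcal G$. The same holds for approximating $U'(0)$.*
2. *If $p\ge2$, an algorithm whose output has mean $U'(0)$ for every $g\in\mathcal G$ has infinite variance or infinite expected cost for some $g\in\mathcal G$.*

We describe the examples here and complete the proof in Appendix B.

### 4.1. The noise

Let $\alpha=1/\bar p$. Put $k_*=\infty$ if $p\ge2$, and $k_*=1$ if $p<2$. For $\eta>0$ and integers $1\le n\le k_*$, define
$$A(x)=\eta\sum_{k=1}^{k_*}4^{-\alpha k}\cos4^kx,\qquad S_n(x)=\eta\sum_{k=1}^n4^{-\alpha k}\sin4^kx,\qquad\Gamma_n=\sum_{k=1}^n4^{(1-2\alpha)k}.$$
We take $\eta\le1/8$ so small that $|A|\le1/8$. It is reduced once more in Lemma B.1. The function $A$ is $\alpha$-Hölder with constant $C\eta$, because $\sum_k4^{-\alpha k}\min(2,4^k|x|)\le C|x|^\alpha$.

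As an envelope we use
$$\chi(x)=\frac{\cosh1-\cos x}{\pi\sinh1\,(1+x^2)}.$$
Its Fourier transform is
$$\frac{e^{-|\omega|}\cosh1-\frac12e^{-|\omega-1|}-\frac12e^{-|\omega+1|}}{\sinh1},$$
which equals $1$ at $0$ and vanishes outside $[-1,1]$. Moreover $\chi\asymp(1+x^2)^{-1}$ and $|\chi'|,|\chi''|\le C\chi$.

Write $\langle F\rangle$ for the mean of a continuous $\pi/2$-periodic function $F$. If $H\in L^1(\mathbb R)$ has Fourier transform supported in $[-2,2]$, then
$$\int HF=\langle F\rangle\int H.\tag{4.1}$$
This is clear for trigonometric polynomials, whose frequencies lie in $4\mathbb Z$, and it extends by uniform approximation.

The noise densities are
$$\varphi_1=\chi\cdot(1+4A),\qquad\varphi_2=\chi.$$
By (4.1), $\varphi_1$ integrates to one. The function $\log\chi$ is Lipschitz, and $\log(1+4A)$ is $(1/p)$-Hölder for $p\ge2$ and Lipschitz for $p<2$. So (A1) holds.

### 4.2. The forward models

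Let $\nu$ be a Schwartz probability density with Fourier transform supported in $[-1,1]$. For example, normalize the square of a real Schwartz function with spectrum in $[-\frac12,\frac12]$. Put $\kappa=\chi*\nu$. Since
$$C^{-1}(1+x^2)^{-1}\le\chi(y-x)/\chi(y)\le C(1+x^2),\tag{4.2}$$
we have $\kappa\asymp\chi$. Also $|\kappa'|,|\kappa''|\le C\kappa$.

For $\sigma=\pm1$ define
$$\nu_{n,\sigma}(x)=\nu(x)\prod_{k=1}^n(1+\sigma\sin4^kx).$$
An integer has at most one expansion in powers of $4$ with digits in $\{0,\pm1\}$. The product therefore has mean one. Its component at frequency $4^k$ is $\sigma\sin4^kx$ for $k\le n$, and zero for $k>n$.

Apply (4.1) with $H(x)=x^{2m}\nu(x)$ and with $H(x)=\chi(y-x)\nu(x)$. This shows that $\nu_{n,\sigma}$ is a probability density with the same even moments as $\nu$, and that
$$\varphi_1*\nu_{n,\sigma}=\kappa\cdot(1+2\sigma S_n).$$
The same calculation applies to $\nu(x)\prod_{k\le n}(1+\cos4^kx)$ for every $n$. These laws are tight, so they have a weak limit point $\nu_0$. Its even moments are at most those of $\nu$. Since $\varphi_1$ is bounded and continuous,
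$$\varphi_1*\nu_0=\kappa\cdot(1+2A).$$

Let $X_0$ and $X_{n,\sigma}$ be the quantile functions of $\nu_0$ and $\nu_{n,\sigma}$. Partition $[\frac12,1)$ into at most countably many intervals $Z_j$, each carrying an integer $n_j\le k_*$ and a sign $\sigma_j$. Define
$$g_{\xi,1}(\theta)=\begin{cases}X_0(\theta_2),&\theta_1<\frac12,\\X_{n_j,\sigma_j}(\theta_2)+\xi,&\theta_1\in Z_j,\end{cases}\qquad g_{\xi,2}(\theta)=\lambda(\xi)\,\theta_3.\tag{4.3}$$
The fixed function $\lambda$ is chosen in Appendix B to make $U$ strongly concave. Only the signs are hidden from the algorithm, and each evaluation reveals at most one of them.

The two coordinates are independent experiments, so $U=U_1+U_2$. The density of $Y_1$ is
$$\rho_\xi(y)=\tfrac12\kappa(y)(1+2A(y))+\tfrac12\kappa(y-\xi)\big(1+2T(y-\xi)\big),\qquad T=\sum_j2|Z_j|\,\sigma_jS_{n_j}.\tag{4.4}$$
The design thus slides the oscillation $T$ past the fixed oscillation $A$. When $T=\delta S_n$, we shall see that $U'(0)$ is at least of order $\delta\Gamma_n$, while detecting the sign of $\delta$ takes of order $\delta^{-2}$ evaluations. The factor $\Gamma_n$ is unbounded exactly when $p\ge2$.

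## 5. Conclusion

Under (A1)–(A4), the bounded score in [10] can be replaced by bounded $p$-variation of the noise log-density for every $p<2$, and for no $p\ge2$. Under (A1)–(A3) and (A5), the worst-case cost of design optimization has order $\varepsilon^{-2}\Sigma_p(\varepsilon)^2$, including the squared logarithm at the threshold.

Non-additive noise, dependent noise components and densities that vanish lie outside our assumptions. So do Gaussian tails, which in general violate (1.2) as well. The lower bounds use forward models that are irregular in $\theta$, and they do not exclude faster methods when $g$ is smooth in a low-dimensional $\theta$. Our constants grow exponentially in $tK$, and the estimators have not been tested numerically.

## Appendix A. Proofs of Theorems 3.1 and 3.2

An individual increment of the likelihood need not be small, since it may straddle a jump. We therefore need an antithetic bound that uses only the *average* size of the increments.

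**Lemma A.1.** *Let $W>0$ be a function of $\theta'\sim q$ with $\mathbb EW=1$, and let $1\le\beta\le2$. Let $\omega$ be a random index independent of the inner samples. Suppose that $P_\omega(\theta'),P'_\omega(\theta')\in[\Lambda^{-1},\Lambda]$ and that*
$$\mathbb E_\omega\big[(P'_\omega(\theta')-P_\omega(\theta'))^2\big]\le D\quad\text{for every }\theta'.$$
*Let $\Delta_\ell$ be the antithetic corrections, formed as in Section 3.1, of $\log(\sum WP'_\omega/\sum WP_\omega)$, where the sums run over the inner samples. Then*
$$\mathbb E[\Delta_\ell^2]\le C_\Lambda\,D\,\mathbb E[W^{1+\beta}]\,2^{-\beta\ell}.$$

*Proof.* Constants in this proof depend only on $\Lambda$. Suppressing $\omega$, put
$$V=\frac{WP}{\mathbb E_q[WP]},\qquad H=\frac{P'}P-1,\qquad H_0=\mathbb E_q[VH],\qquad Z=V(H-H_0).$$
Then $\Lambda^{-2}W\le V\le\Lambda^2W$, $\mathbb E_qV=1$ and $\mathbb E_qZ=0$. We have $\mathbb E_\omega H^2\le CD$, and Jensen's inequality gives $H_0^2\le C\,\mathbb E_q[WH^2]$. Hence
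$$|Z|\le CW,\qquad\mathbb E_\omega Z^2\le CDW^2.\tag{A.1}$$

The estimator equals $\log(1+R)$, where $R=\sum VH/\sum V$ and $1+R\in[\Lambda^{-2},\Lambda^2]$. Since $R^2\le C\sum WH^2/\sum W$, we have
$$\mathbb E_\omega\Delta_\ell^2\le CD\quad\text{for every realization of the inner samples.}\tag{A.2}$$
This settles $\ell=0$. For $\ell\ge1$ put $M=2^{\ell-1}$, and use bars for averages over one half of the samples.

*Step 1: the case $W\le2M$.* The full ratio is $R=\zeta R_a+(1-\zeta)R_b$ with $\zeta=\bar V_a/(\bar V_a+\bar V_b)$. Taylor's theorem at $(R_a+R_b)/2$ gives
$$|\Delta_\ell|\le C\big(|\zeta-\tfrac12|\,|R_a-R_b|+|R_a-R_b|^2\big).$$
Also $R_a-H_0=\bar Z_a/\bar V_a$, and likewise for $b$. On the event $E=\{\bar W_a\ge\frac12,\ \bar W_b\ge\frac12\}$ it follows that
$$\Delta_\ell^2\le C(\bar Z_a^2+\bar Z_b^2)\big(\bar Z_a^2+\bar Z_b^2+(\bar V_a-1)^2+(\bar V_b-1)^2\big).$$

Let $S$ be either $Z$ or $V-1$. It is centered, and $|S|\le C(W+1)$. For fixed $\omega$, expanding the averages gives
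$$\mathbb E_q[\bar Z_a^2\bar S_a^2]\le M^{-3}\,\mathbb E_q[Z^2S^2]+3M^{-2}\,\mathbb E_q[Z^2]\,\mathbb E_q[S^2].\tag{A.3}$$
The same bound holds when the two averages come from different halves.

Now bound $|S|$ by $C(W+1)$ and average over $\omega$ using (A.1). Since $W\le2M$ and $1\le(\mathbb EW^2)^2\le\mathbb EW^3$, we get
$$\mathbb E[\Delta_\ell^2\mathbf 1_E]\le CDM^{-2}\,\mathbb EW^3.$$
Using (A.3) with both variables equal to $W-1$ also gives
$$\mathbb P(E^c)\le32\,\mathbb E(\bar W_a-1)^4\le CM^{-2}\,\mathbb EW^3.$$
The event $E$ does not depend on $\omega$, so (A.2) applies on $E^c$. Altogether $\mathbb E\Delta_\ell^2\le CDM^{-2}\,\mathbb EW^3$.

*Step 2: general weights.* Let $\delta=\mathbb E[W\mathbf 1_{W>M}]\le M^{-\beta}\,\mathbb EW^{1+\beta}$. If $\delta\ge\frac12$, the claim follows from (A.2). Suppose $\delta<\frac12$.

The probability that one of the $2M$ weights exceeds $M$ is at most $2\delta$. By (A.2), this event contributes at most $CD\delta$.

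On the complementary event, the samples are independent with law $q'=q(\cdot\mid W\le M)$. Both $\mathbb P(W\le M)$ and $\mathbb E_{q'}W$ are at least $\frac12$. The correction is unchanged when $W$ is replaced by $W/\mathbb E_{q'}W\le2M$. Step 1, applied to $q'$, bounds the remaining contribution by
$$CDM^{-2}\,\mathbb E[W^3\mathbf 1_{W\le M}]\le CDM^{-\beta}\,\mathbb EW^{1+\beta}.\qquad∎$$

*Proof of Theorems 3.1 and 3.2.* Condition on $(\theta,\epsilon,r,s)$ and fix $i$. The weight $W$ has conditional mean one. For each $\theta'$ put
$$P(x)=\frac{\rho_s(Y^i(x)\mid\theta')}{\rho(Y\mid\theta',\xi)},\qquad\text{so that}\qquad F_{i,M}(x,x')=\log\frac{\sum WP(x')}{\sum WP(x)}.$$

Let $J^+$ be the closed $1$-neighborhood of the cell $J$. For $x\in J^+$ we have $\|Y^i(x)-Y\|_\infty\le2$, and also $\|g_{\xi'}(\theta')-g_\xi(\theta')\|_\infty\le1$. Lemma 2.4 gives, uniformly in $\theta'$,
$$C^{-1}\le P\le C\ \text{ on }J^+,\qquad[P]_{\bar p,J^+}\le[P]_{p,J^+}\le C.$$
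Consequently
$$2^{-k}\sum_j|P(b_{k,j}+rz_i)-P(a_{k,j}+rz_i)|^{\bar p}\le C2^{-k},\qquad\int_J|P(x+z_i)-P(x)|^{\bar p}\,\mathrm dx\le C|z_i|.$$
For the second bound, split $J$ into arithmetic progressions of step $|z_i|$. Along each progression the increments are taken over nonoverlapping intervals.

By Jensen's inequality, Lemma A.1 applies in two ways:

* with $\omega=j$ and $D=C2^{-2k/\bar p}$;
* with $\omega=x_i$ and $D=Ch^{2/\bar p}$.

Remove the conditioning, using $\mathbb EW^{1+\beta}\le1+Q$, and apply (2.2) and (A2). Both $\mathbb E\|\Delta\psi_{k,\ell}\|_2^2$ and, for $k\le n$, $\mathbb ED_{k,\ell}^2$ are at most
$$C\,2^{2k}\,2^{-2k/p}\,2^{-2k/\bar p}\,2^{-\beta\ell}=C\,2^{2\gamma k-\beta\ell}.$$
Since $h\asymp2^{-n}$, we likewise have
$$\mathbb ED_{n+1,\ell}^2\le Ch^{-2}\,2^{-2n/p}\,h^{2/\bar p}\,2^{-\beta\ell}\le C\,2^{2\gamma(n+1)-\beta\ell}.$$

The variables $F_{i,M}$ are bounded and converge to $F_i$ almost surely, by the strong law of large numbers. So the conditional means of $\Delta F_{i,\ell}$ sum over $\ell$ to $F_i$. The bounds above make the first absolute moments summable over the relevant range of $(k,\ell)$. Fubini's theorem and Proposition 2.5 then give the asserted means.

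Finally, with $w_{k,\ell}\propto2^{\gamma k-\tau\ell}$, the second moment of either estimator is at most
$$C\Big(\sum_k2^{\gamma k}\Big)^2\sum_{\ell\ge0}2^{(\tau-\beta)\ell},$$
and its expected cost is at most $C\sum_\ell2^{(1-\tau)\ell}$. Both sums over $\ell$ converge. In Theorem 3.1 the sum over $k$ converges because $\gamma<0$. In Theorem 3.2 it stops at $n+1$ and is at most $C\Sigma_p(h)$. ∎

## Appendix B. Proof of Theorem 4.1

For a sine series $T(y)=\eta\sum_k\delta_k4^{-\alpha k}\sin4^ky$, define
$$\|T\|_*=\sum_k|\delta_k|\,4^{(2-2\alpha)k},\qquad\Psi(T)=\big\langle T'\log(1+A+T)\big\rangle.$$
Then $|T|,|T'|\le\eta\|T\|_*$. Since $\alpha\le\frac12$, we also have $\|S_n\|_*\le\frac43\,4^{(2-2\alpha)n}$. Up to an additive constant, $U_1(\xi)=-\int\rho_\xi\log\rho_\xi$ with $\rho_\xi$ as in (4.4). We use this formula to define $U_1$ for every sine series with $\|T\|_*\le\eta$.

**Lemma B.1.** *If $\eta$ is small enough, there is $C_0\ge1$ such that the following hold whenever $\|T\|_*\le\eta$.*

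1. *$U_1$ has a $C_0$-Lipschitz derivative on $(-1,1)$.*
2. *$U_1'(0)=\Psi(T)$.*
3. *If $\delta>0$, $n\le k_*$ and $\|T+\delta S_n\|_*\le\eta$, then $\Psi(T+\delta S_n)-\Psi(T)\ge\eta^2\delta\,\Gamma_n/4$.*

*Proof.* (1) Put $f=\frac12\kappa(1+2T)$. For $|\xi|<1$ we have $\rho_\xi\asymp\kappa$ and $|f'|\le C\kappa$. Dominated convergence gives
$$U_1'(\xi)=\int f'(y-\xi)\log\rho_\xi(y)\,\mathrm dy.\tag{B.1}$$
Suppose first that $T$ is a finite sum. Then
$$U_1''(\xi)=-\int f''(y)\log\rho_\xi(y+\xi)\,\mathrm dy-\int\frac{f'(y-\xi)^2}{\rho_\xi(y)}\,\mathrm dy.$$
The second integral is bounded. Since $|f''-\kappa T''|\le C\kappa$ and $\int\kappa|\log\kappa|<\infty$, it remains to bound $\int T''H$, where $H(y)=\kappa(y)\log\rho_\xi(y+\xi)$.

The Hölder continuity of $A$ and $T$ gives
$$|H(y+x)-H(y)|\le Cx^\alpha\kappa(y)\big(1+|\log\kappa(y)|\big)\qquad(0<x\le1).$$
A shift by $\pi4^{-k}$ reverses the sign of $\sin4^ky$, so
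$$\Big|\int H(y)\sin4^ky\,\mathrm dy\Big|\le\tfrac12\|H(\cdot+\pi4^{-k})-H\|_{L^1}\le C4^{-\alpha k}.\tag{B.2}$$
Hence $|\int T''H|\le C\|T\|_*$, and $|U_1''|\le C_0$. For an infinite series, the partial sums converge to $T$ in $C^1$. Thus (B.1) converges pointwise and the Lipschitz bound persists.

(2) At $\xi=0$ the density factors as $\rho_0=\kappa\,(1+A+T)$. Integration by parts and (4.1) give
$$\int f'\log\kappa=-\tfrac12\int\kappa'\,(1+2T)=0.$$
In $\int f'\log(1+A+T)$, write $f'=\frac12\kappa'(1+2T)+\kappa T'$. By (4.1), the first part contributes zero and the second contributes $\Psi(T)$.

(3) The derivative of $\Psi$ at $T$ in the direction $S_n$ is
$$\big\langle S_n'\log(1+A+T)\big\rangle+\Big\langle\frac{T'S_n}{1+A+T}\Big\rangle.$$
The constants in the rest of the proof depend only on $\alpha$. The second term is at most $C\eta^3$ in absolute value. In the first, write $\log(1+A+T)=A+T+N$. By orthogonality,
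$$\langle S_n'(A+T)\rangle=\tfrac12\eta^2\Gamma_n.$$

The derivative of $\log(1+x)-x$ is bounded by $2|x|$ for $|x|\le\frac12$. So $N$ is $\alpha$-Hölder with constant $C\eta^2$. The shift argument of (B.2) gives $|\langle N\cos4^ky\rangle|\le C\eta^24^{-\alpha k}$, and hence $|\langle S_n'N\rangle|\le C\eta^3\Gamma_n$.

Since $\Gamma_n\ge1$, the directional derivative is at least $\eta^2\Gamma_n/4$ for small $\eta$. Integrate along the segment from $T$ to $T+\delta S_n$. ∎

**Choice of $\lambda$ and of the class.** Let $\mathcal I(\lambda)$ be the information gain about $\theta_3$ from observing $\lambda\theta_3+\epsilon_2$. The bounds on $\chi$ show that $\mathcal I$ is continuously differentiable. As $\mathcal I(0)=0<\mathcal I(1)$, there is $\lambda_0$ with $\mathcal I'(\lambda_0)>0$. Using the local inverse there, set
$$\lambda(\xi)=\mathcal I^{-1}\big(\mathcal I(\lambda_0)-C_0\xi^2\big).$$
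Choose $c_0\in(0,\eta]$ so small that $\lambda$ is defined and $|\lambda'|\le1$ on $\mathcal X=(-2c_0,2c_0)$. Put $\mathcal X_0=[-c_0,c_0]$.

We check that every model (4.3) with $\|T\|_*\le c_0$ satisfies the three assumptions with common constants.

* Assumption (A2) holds with $B=1$.
* We have $U_2(\xi)=\mathcal I(\lambda_0)-C_0\xi^2$. So $U$ is $C_0$-strongly concave with a $3C_0$-Lipschitz derivative. Also $|U'(0)|=|\Psi(T)|\le c_0$, so $\xi^*\in\mathcal X_0$. This gives (A5).
* Since $q=\pi_0$, we have $\mathbb EW^u=\mathbb E[(\rho(Y\mid\theta,\xi)/\rho(Y\mid\xi))^{u-1}]$. By (4.2) and the boundedness of $g_{\xi,2}$, this ratio is at most $C(1+g_{\xi,1}(\theta)^2)$. All moments of $g_{\xi,1}(\theta)$ are uniformly bounded by Section 4.2. This gives (A3).

These constants define $\mathcal G$. For the same models,
$$\xi^*\text{ has the sign of }U'(0),\qquad|\xi^*|\ge|U'(0)|/(3C_0).\tag{B.3}$$

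**Lemma B.2.** *Let $0<\delta\le\frac14$ and $R\ge64\delta^{-2}$. Let $\Omega$ be the set of $\sigma\in\{\pm1\}^R$ whose mean satisfies $|\bar\sigma|\le2\delta$. Suppose that $\Phi:\Omega\to\mathbb R$ satisfies $\Phi(\sigma)-\Phi(\sigma')\ge8\varepsilon$ whenever $\bar\sigma\ge\delta/2$ and $\bar\sigma'\le-\delta/2$. Then an algorithm that approximates $\Phi$ with root-mean-square error at most $\varepsilon$ on $\Omega$ reads at least $\delta^{-2}/64$ signs in expectation for some $\sigma\in\Omega$.*

*Proof.* Let $\mathcal C$ be the largest expected number of readings on $\Omega$. Choose a threshold lying between the two groups of values of $\Phi$, at distance at least $4\varepsilon$ from each. Under $\mathbb P_\pm$, let the signs be independent with mean $\pm\delta$. Guess "$+$" exactly when the algorithm halts within $16\mathcal C$ readings with an output above the threshold.

By Chebyshev's inequality, $|\bar\sigma\mp\delta|\le\delta/2$ except with probability $1/16$. For such $\sigma$, exceeding $16\mathcal C$ readings has probability at most $1/16$, and so does an error of at least $4\varepsilon$. The guess is therefore wrong with probability at most $3/16$ under each law. Its two distributions are at total variation distance at least $5/8$.

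Each newly read sign is independent of the past. It contributes Kullback–Leibler divergence $\delta\log\frac{1+\delta}{1-\delta}\le3\delta^2$. The chain rule and Pinsker's inequality give $2(5/8)^2\le48\,\mathcal C\delta^2$, which implies the claim. ∎

*Proof of the first assertion.* Put $C_1=96C_0/\eta^2$. If $p<2$, let $n=1$. Otherwise let $n$ be the largest integer with $c_04^{-n}\ge3C_1\varepsilon$. For small $\varepsilon$ this inequality holds in both cases, with $n\ge1$ and $\Gamma_n\asymp\Sigma_p(\varepsilon)$. Set
$$\delta=\frac{C_1\varepsilon}{\Gamma_n}\le\frac{c_0}3\,4^{-(2-2\alpha)n}.$$

In (4.3) use $R\ge64\delta^{-2}$ equal intervals, all with $n_j=n$. Then $T=\bar\sigma S_n$. Every $\sigma\in\Omega$ gives $\|T\|_*\le c_0$, and hence a model in $\mathcal G$.

Suppose that $\pm\bar\sigma\ge\delta/2$. Lemma B.1 and $\Psi(0)=0$ give
$$\pm U'(0)\ge\eta^2\delta\,\Gamma_n/8=12C_0\varepsilon,$$
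and (B.3) gives $\pm\xi^*\ge4\varepsilon$. So Lemma B.2 applies both to $\Phi=\xi^*$ and to $\Phi=U'(0)$. It yields an expected cost of at least $\delta^{-2}/64\ge c\,\varepsilon^{-2}\Sigma_p(\varepsilon)^2$. ∎

*Proof of the second assertion.* For $p\ge2$ we have $\Gamma_n\to\infty$. Choose integers $n(b)$, $b\ge1$, with $2^{-b}\Gamma_{n(b)}\to\infty$, and put $\delta_b=\frac{c_0}3\,4^{-(2-2\alpha)n(b)}$.

Divide $[\frac12,1)$ into blocks of lengths $2^{-b-1}$. Divide block $b$ into $R_b\ge64\delta_b^{-2}$ equal intervals, each carrying the integer $n(b)$. Let the signs in block $b$ range over the finite set $\Omega_b$ of Lemma B.2. Then
$$T=\sum_b2^{-b}\,\bar\sigma_b\,S_{n(b)},\qquad\|T\|_*\le c_0.$$
Every point of the compact metric space $\prod_b\Omega_b$ thus defines a model in $\mathcal G$.

Suppose that an unbiased algorithm has finite variance and finite expected cost on all these models. Let $\mathcal C(\sigma)$ be the sum of its second moment and its expected cost. For a fixed random seed, a terminating run reads finitely many signs, so it is unchanged in a neighborhood of $\sigma$. By Fatou's lemma, $\mathcal C$ is lower semicontinuous. By Baire's theorem, it is bounded by some $\mathcal C_*$ on a set obtained by fixing the signs in finitely many blocks.

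Take $b$ beyond those blocks. Within this set, fix all signs outside block $b$. By Lemma B.1(3), the function $\Phi=U'(0)$ satisfies the hypothesis of Lemma B.2 on $\Omega_b$ with
$$\varepsilon_b=\eta^2\,2^{-b}\,\delta_b\,\Gamma_{n(b)}/32.$$
The average of $\lceil\mathcal C_*\varepsilon_b^{-2}\rceil$ independent runs has root-mean-square error at most $\varepsilon_b$. Lemma B.2 therefore forces
$$\mathcal C_*\big(1+\mathcal C_*\varepsilon_b^{-2}\big)\ge\delta_b^{-2}/64.$$
This fails for large $b$, because $\delta_b\to0$ and $\varepsilon_b/\delta_b\to\infty$. ∎
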